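# The Price of Certified Descent: A Minimax Trade-off between Safety and Speedup under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that trains several objectives with untrusted clients would like no update to harm an honest objective. It would also like $N$ clients to make training $N$ times faster. We show that these goals conflict, and we determine the trade-off. Consider $L$-smooth objectives with initial gap $\Delta$, and $N$ equally weighted clients with independent gradient noise of variance $\sigma^2$. A fixed set of at most $q\le N/3$ clients is Byzantine. Require the total ascent of the honest objectives, along all points at which gradients are sampled, to be at most $k\varepsilon^2/L$, where $0\le k\le L\Delta/\varepsilon^2$. For $\varepsilon$ above the heterogeneity floor and below a constant multiple of $\sqrt{L\Delta}$, the minimax number of sampling rounds needed to reach an $\varepsilon$-Pareto-stationary point is

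$$\widetilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\left[1+\frac{\sigma^2}{N\varepsilon^2}\left(1+\frac{q}{k+1}\right)\right]\right).$$

Monotone descent therefore caps the worst-case speedup at order $N/q$, and this cost arises even when nobody attacks. Conversely, when $q\le L\Delta/\varepsilon^2$, a polynomial-time method based on random audits attains the full speedup up to logarithms. With high probability it makes at most one unsafe update per Byzantine client over the whole run.

## 1 Introduction

The multiple-gradient descent algorithm (MGDA) steps against the shortest vector in the convex hull of the task gradients (Fliege & Svaiter, 2000; Désidéri, 2012). With Byzantine clients the server has only estimates of these gradients, and a step can increase an honest objective. Anonymous (2026) address this with CR-MGDA. It places an error ball around each robust estimate and accepts a direction only if it descends for every gradient in the balls. For stochastic reports, a union bound extends the certificate to the entire trajectory.

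This protection is expensive. To shrink the balls to radius $\varepsilon$, each client draws about $\sigma^2/\varepsilon^2$ samples per update, however many clients there are. Without attackers, about $\sigma^2/(N\varepsilon^2)$ samples would suffice. Is the loss inherent in certification? If so, how much safety must be given up to recover the speedup?

We answer both questions through the *total ascent* of a run, the sum over all updates of the largest increase of an honest objective. The loss is inherent because Byzantine clients can behave honestly for a long time and then hide the moment at which a slope changes sign. A monotone method must guard against this at every step. However, each such deception can be made to reveal information about who is lying. A method that tolerates a few bad steps can therefore limit the attackers to a fixed total amount of harm.

Our results assume that all clients serve all tasks with equal weight, that honest clients sample independently, and that the Byzantine set is fixed and has size at most $q\le N/3$. The upper bounds also need $\varepsilon\ge C\sqrt{q/N}\,\zeta$, where $\zeta$ measures heterogeneity. The contributions are as follows.

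- **A lower bound for safe descent.** Every algorithm with total ascent at most $\tau$ needs order $\frac{q\sigma^2}{N\varepsilon^2}\cdot\frac{\Delta}{\tau+\varepsilon^2/L}$ rounds, provided $\sigma\ge4\varepsilon$ and $L\Delta\ge16\varepsilon^2$. This holds for convex objectives in one dimension and on an attack-free run (Theorem 4.2).
- **An error budget that does not grow with time.** We give a polynomial-time estimator whose errors, in excess of a nominal radius, have a bounded sum over all steps and tasks. The horizon and the number of tasks affect only a logarithm in the sampling cost (Theorem 3.5).
- **The minimax trade-off.** MGDA with this estimator matches the lower bounds up to logarithms for every ascent allowance (Theorems 4.1 and 4.3). When $q$ exceeds $k+1$ by a logarithmic factor, a second estimator, which takes exponential time, matches them up to constants.

## 2 Related Work

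**Certified descent.** Peitz & Dellnitz (2018) give a common-descent condition under bounded gradient errors. Anonymous (2026), the closest work, derive an exact test and valid radii under Byzantine reports. They prove no complexity lower bound, and their radii do not shrink with $N$. They do allow partial participation and any honest majority, which we do not. Papini et al. (2022) obtain monotone policy improvement through batch-size control, without attackers.

**Byzantine-robust optimization.** Write $\beta=q/N$. The leading term in the rates of Karimireddy et al. (2021; 2022) is $L\Delta\sigma^2(\beta+1/N)/\varepsilon^4$. Shi et al. (2025) show that it is optimal among methods that access reports through a generic robust aggregator. Our method uses client identities and lies outside that class. Under bounded noise, Allen-Zhu et al. (2021) replace $\beta$ by $\beta^2$. None of these results constrains ascent.

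**Online robust estimation.** Kane et al. (2024) bound the total squared error of a sequence of estimates drawn from a fixed, partly corrupted set of sources. Such bounds suit convergence without a safety constraint, and we claim no priority for that end of the trade-off. But total error includes honest sampling noise and grows with the horizon, so it leaves room for a constant fraction of unsafe updates. We need a bound on the excess error that does not grow.

**Audits.** Dispute control bounds the number of disruptions of a protocol by extracting evidence from each one (Beerliová-Trubíniová & Hirt, 2006). Gorbunov et al. (2022) check randomly chosen gradients by recomputing them, which requires shared data. Our audits recompute nothing. They combine centered clipping (Karimireddy et al., 2021), the Prod update (Cesa-Bianchi et al., 2007), and batch doubling to a random depth. Dorfman et al. (2024) use such doubling, with a comparison of consecutive levels, to reduce Byzantine bias. We use it to charge every large error to a single potential.

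## 3 Audited Distributed MGDA

This section defines the model, builds the estimator, and converts its error budget into a safety guarantee. Proofs are in Appendix B. Throughout, $c$ and $C$ denote positive absolute constants, and $\operatorname{avg}$ denotes a uniform average.

### 3.1 Problem Formulation

There are $N$ clients and $S$ tasks. An unknown set $\mathcal B$ with $|\mathcal B|\le q$ is Byzantine, where $1\le q\le N/3$. Put $\mathcal H=[N]\setminus\mathcal B$ and $\beta=q/N$. The honest objectives are $f_s=\operatorname{avg}_{i\in\mathcal H}f_{s,i}$ on $\mathbb R^d$.

Let $G(x)$ be the matrix with columns $\nabla f_s(x)$. For a matrix $Y$ with columns $y_s$, let $\|Y\|_\infty=\max_s\|y_s\|$, and let $\psi(Y)$ be the distance from the origin to $\operatorname{conv}\{y_s\}$. The function $\psi$ is 1-Lipschitz in $\|\cdot\|_\infty$. The Pareto-stationarity gap is $\Psi(x)=\psi(G(x))$.

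**Assumption 3.1 (Smoothness).** *Each $f_s$ is $L$-smooth, and $f_s(x^0)-\inf f_s\le\Delta$.*

**Assumption 3.2 (Heterogeneity).** *For all $s$ and $x$, $\operatorname{avg}_{i\in\mathcal H}\|\nabla f_{s,i}(x)-\nabla f_s(x)\|^2\le\zeta^2$.*

**Assumption 3.3 (Sampling).** *In each round the server broadcasts a point $x$. Each honest client draws one fresh sample, independently of the past and of the other clients. For every task it reports an unbiased estimate of $\nabla f_{s,i}(x)$ with variance at most $\sigma^2$. The tasks of one client may be arbitrarily correlated.*

**Byzantine reports.** The set $\mathcal B$ is fixed before the run. Its reports may depend on the instance and on everything that has happened, including the current honest samples. They may not depend on future samples or future server coins.

**Safety and complexity.** Let $z^0=x^0,z^1,\dots$ list the broadcast points, followed by the output. The *total ascent* is

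$$\mathrm{Asc}=\sum_n\max_s\,[f_s(z^{n+1})-f_s(z^n)]_+ .$$

An update is *unsafe* if its term in this sum is positive. A mini-batch of size $B$ costs $B$ rounds, so rounds measure parallel sampling time.

Let $R^\star(\varepsilon,\tau)$ be the least $R$ for which some algorithm with at most $R$ rounds achieves $\Psi(\text{output})\le\varepsilon$ and $\mathrm{Asc}\le\tau$ with probability at least $9/10$. This must hold in every dimension, on every instance, and under every attack. The algorithm knows the parameters. We write $T_0=L\Delta/\varepsilon^2$.

### 3.2 Audited Gradient Estimates

**One level.** The procedure $\mathrm{Level}(x,B,\lambda)$ spends $2B$ rounds at $x$. For each task $s$, let $u'_{s,i}$ and $u_{s,i}$ be client $i$'s average report over the first and last $B$ rounds.

Among the points $u'_{s,i}$, choose as *anchor* $c_s$ the center of a smallest ball containing more than half of them, a rule going back to Nemirovski & Yudin (1983). Let $y_{s,i}$ be the projection of $u_{s,i}$ onto the ball of radius $\lambda$ around $c_s$. The procedure returns $Y_i=[y_{1,i},\dots,y_{S,i}]$ for each client. For a confidence parameter $\ell\ge1$, set

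$$V^2=\sigma^2/B+\zeta^2,\qquad W^2=145V^2,\qquad \omega=W^2/\lambda+3\lambda\ell/N. \tag{1}$$

**Lemma 3.4 (One level).** *Suppose Assumptions 3.2 and 3.3 hold, $N\ge47\ell$, and $\omega\le\lambda$. Write $g_s=\nabla f_s(x)$. Given the past, with probability at least $1-4Se^{-\ell}$, every task satisfies $\|c_s-g_s\|\le12V$ and*

$$\max_{i\in[N]}\|y_{s,i}-g_s\|\le2\lambda,\qquad \Big\|\operatorname*{avg}_{i\in\mathcal H}y_{s,i}-g_s\Big\|\le\omega,\qquad \operatorname*{avg}_{i\in\mathcal H}\|y_{s,i}-g_s\|^2\le6\lambda\omega. \tag{2}$$

We then call the level *good*. On a good level, the plain average of all $Y_i$ is within $\omega+2\beta\lambda$ of $G(x)$. The term $2\beta\lambda$ is the attackers' influence. The audits below allow them an influence of this order once in total, instead of once per step.

**A ladder of levels.** Fix a scale $\rho>0$, a height $J\ge0$, a horizon $T$, and $\delta\in(0,1/3)$. Put $\ell=\log(4S(J+2)T/\delta)$ and assume

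$$\rho^2\ge870\,\beta\zeta^2,\qquad q\ge18\cdot2^J\ell. \tag{3}$$

Section 4.1 removes the second condition. Set

$$B=1+\left\lfloor\frac{435(J+1)\beta\sigma^2}{2^J\rho^2}\right\rfloor,\qquad \lambda_j=\frac{2^{J-j}\rho}{\beta}.$$

At step $t$, level $j\le J$ is $(Y_i^j)_i=\mathrm{Level}(x^t,2^jB,\lambda_j)$, and $\omega_j$ is its value in (1). The *check* is $\check G^t=\operatorname{avg}_{i\in[N]}Y_i^J$. We add a final level by setting $Y_i^{J+1}=\check G^t$ for all $i$ and $\omega_{J+1}=3\rho$.

**Estimate and audit.** The server keeps a probability vector $w$ over clients, initially uniform. It collects level 0 and forms

$$\widehat G^t=\sum_iw_iY_i^0,\qquad e_t=\|\widehat G^t-G(x^t)\|_\infty .$$

It then starts from $j=0$ and obtains level $j+1$. If $j<J$, it tosses a fair coin *after* receiving that level. On heads it increases $j$ and repeats. At the final value of $j$, it computes

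$$\Gamma_j=\Big\|\sum_iw_i(Y_i^j-Y_i^{j+1})\Big\|_\infty,\qquad \theta_j=3(\omega_j+\omega_{j+1}).$$

If $\Gamma_j>\theta_j$, let $s$ be a task attaining $\Gamma_j$, and let $v$ be the unit vector along that column. The server updates

$$a_i=\frac{\langle v,\,y_{s,i}^j-y_{s,i}^{j+1}\rangle}{6\lambda_j},\qquad w_i\leftarrow\frac{w_i(1-a_i)}{1-\sum_{i'}w_{i'}a_{i'}}. \tag{4}$$

It skips the update if some $|a_i|>1/2$. The check is delivered when the final value is $j=J$, which has probability $2^{-J}$.

**Theorem 3.5 (Horizon-free error budget).** *Suppose Assumptions 3.2 and 3.3 and condition (3) hold, and let $x^t$ be chosen adaptively. Each step uses at most $4(J+1)B$ rounds in expectation. With probability at least $1-2\delta$, every delivered check has error at most $3\rho$, and*

$$\sum_{t<T}(e_t-18\rho)_+\le72\,(2^J-1)\,\rho\,\frac{|\mathcal B|}{q}\,\log\frac e\delta. \tag{5}$$

The check is always accurate, so a wrong estimate at level 0 forces two consecutive levels to disagree. Honest clients agree on average across levels. A disagreement therefore moves weight toward $\mathcal H$, whichever level was falsified. Level $j$ is reached with probability about $2^{-j}$, but a disagreement there moves $2^j$ times as much weight. The attackers gain nothing by choosing where to stop lying.

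### 3.3 Descent with an Error Budget

Fix a nominal radius $r$. If a check is delivered and $\psi(\check G^t)\le6r$, the server stops and outputs $x^t$. Otherwise let $d^t$ be the shortest vector in the convex hull of the columns of $\widehat G^t$, and set

$$x^{t+1}=x^t-\frac rL\,\frac{d^t}{\|d^t\|}\ \text{ if }\|d^t\|\ge3r,\qquad x^{t+1}=x^t\ \text{ otherwise}. \tag{6}$$

We call these two cases an *update* and a *pause*.

**Proposition 3.6 (From a budget to safety).** *Suppose Assumption 3.1 holds. Let $0\le k'\le k$, $2^J\le k+1$, and*

$$T=\lceil L\Delta/r^2+2k+(k+1)\log(1/\delta)\rceil. \tag{7}$$

*Suppose the estimator has two properties.*

1. *Each step has a label, good or bad. Given the past and this label, a check is delivered with probability $2^{-J}$. On good steps its error is at most $r$.*
2. *With probability at least $1-2\delta$, all steps are good and $\sum_{t<T}(e_t-r)_+\le k'r$.*

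*Then, with probability at least $1-3\delta$, the method stops within $T$ steps at a point with $\Psi\le7r$. It makes at most $k'$ unsafe updates and has $\mathrm{Asc}\le k'r^2/L$. Any block of more than $k'$ consecutive updates strictly decreases every objective.*

## 4 Complexity Analysis

Proofs for this section are in Appendix C.

### 4.1 Upper Bound

**Theorem 4.1 (Audited MGDA).** *Suppose Assumptions 3.1–3.3 hold, $T_0\ge1$, and $\varepsilon\ge C\sqrt\beta\,\zeta$. Let $0\le k\le T_0$. Audited MGDA runs in polynomial time per step and uses*

$$\widetilde O\left(T_0\left[1+\frac{\sigma^2}{N\varepsilon^2}\left(1+\frac q{k+1}\right)\right]\right)$$

*rounds in expectation, where $\widetilde O$ hides powers of $\log(SNT_0/\delta)$. With probability at least $1-3\delta$:*

1. *its output satisfies $\Psi\le\varepsilon$;*
2. *at most $k|\mathcal B|/q$ updates are unsafe, and $\mathrm{Asc}\le(k|\mathcal B|/q)\,\varepsilon^2/L$;*
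3. *any block of more than $k$ consecutive updates strictly decreases every honest objective.*

If $q\le T_0$, the choice $k=q$ gives the attack-free rate up to logarithms, with at most $|\mathcal B|$ unsafe updates. If no client is Byzantine, no update is unsafe. The restriction on $\varepsilon$ is necessary up to its constant, even without a safety constraint (Karimireddy et al., 2022).

### 4.2 Lower Bound

**Theorem 4.2 (The price of safety).** *Let $\sigma\ge4\varepsilon$, $T_0\ge16$, and $\tau\ge0$. Consider one-dimensional instances with identical convex tasks and $\zeta=0$. Suppose that on each such instance and under each attack, an algorithm achieves the following with probability at least $9/10$: its output has $\Psi\le\varepsilon$, and no objective ever exceeds one of its earlier values by more than $\tau$.*

*Then on one such instance, with no Byzantine client present, its expected number of rounds is at least*

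$$c\,\frac{\beta\sigma^2}{\varepsilon^2}\left(1+\frac{\Delta}{\tau+\varepsilon^2/L}\right).$$

The safety requirement here is weaker than $\mathrm{Asc}\le\tau$. The instances are $2\varepsilon$-Lipschitz and symmetric about their minimizers, which gives two consequences for methods with steps of length $O(\varepsilon/L)$.

- At most $k$ unsafe updates imply $\tau=O(k\varepsilon^2/L)$. For such methods, the bound also applies to the *number* of unsafe updates.
- A step along a first-order descent direction heads toward the minimizer, so a run of such steps has $\tau=O(\varepsilon^2/L)$. The bound therefore covers first-order certificates such as that of CR-MGDA. For constant $\beta$, their lack of speedup is unavoidable.

### 4.3 The Minimax Rate

**Theorem 4.3 (Safety–speedup trade-off).** *Under Assumptions 3.1–3.3, let $T_0\ge C$, $\varepsilon\ge C\sqrt\beta\,\zeta$, and $k=\min\{L\tau/\varepsilon^2,\,T_0\}$. Then*

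$$R^\star(\varepsilon,\tau)=\widetilde\Theta\left(T_0\left[1+\frac{\sigma^2}{N\varepsilon^2}\left(1+\frac q{k+1}\right)\right]\right).$$

*The lower bound has no logarithmic loss. If in addition $q\ge C(k+1)\log(ST_0)$, the two bounds match up to absolute constants.*

The last statement uses a different estimator, which keeps a weight for every candidate honest set. It rests on the deterministic inequality in Lemma C.1.

## 5 Conclusion

In the noise-dominated regime, the speedup compatible with an ascent allowance $k\varepsilon^2/L$ is $\min\{N,(k+1)N/q\}$, up to logarithms. Certifying every update costs a factor of $q$, and tolerating one unsafe update per attacker recovers it.

The lower bound concerns points at which gradients are sampled. If training iterates need not be deployed, Theorem 4.1 gives a monotone deployed sequence by releasing the model after every $\lfloor k\rfloor+1$ updates. Our constants are not optimized, and we report no experiments. Partial participation, changing Byzantine sets, and a polynomial-time method without the extra logarithms are left open.

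## A Algorithm Overview

**Algorithm 1 (Audited MGDA).** Start with uniform $w$. For $t=0,\dots,T-1$:

1. Collect level 0 at $x^t$. Set $\widehat G^t=\sum_iw_iY_i^0$ and $j=0$.
2. Obtain level $j+1$. If $j<J$, toss a fair coin. On heads, increase $j$ and repeat this line.
3. If $\Gamma_j>\theta_j$, update $w$ by (4).
4. If $j=J$ and $\psi(\check G^t)\le6r$, return $x^t$.
5. Define $x^{t+1}$ by (6).

If the loop ends, return $x^T$. Appendix C.1 specifies the parameters.

## B Proofs for Section 3

We use the vector Bennett inequality (Pinelis, 1994, Section 3). Let $X_i$ be independent centered Euclidean vectors with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le\mathsf v$. Then for $\gamma>0$,

$$\mathbb E\exp\Big(\frac\gamma b\Big\|\sum_iX_i\Big\|\Big)\le2\exp\Big((e^\gamma-1-\gamma)\frac{\mathsf v}{b^2}\Big). \tag{8}$$

### B.1 Proof of Lemma 3.4

Fix a task and drop the index $s$, so that $c$ denotes its anchor. Both batches satisfy $\operatorname{avg}_{\mathcal H}\mathbb E\|u_i-g\|^2\le V^2$.

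**Anchor.** The number of honest clients with $\|u_i'-g\|>4V$ is a sum of independent indicators with mean at most $N/16$. By Hoeffding's inequality, it is below $N/6$ except with probability $e^{-N/47}\le e^{-\ell}$.

In that case more than $N/2$ reports lie within $4V$ of $g$. Each of them is the center of a majority ball of radius $8V$. The selected ball is no larger and contains one of these reports. Hence $\|c-g\|\le12V$.

It follows that $\|c-g\|^2\le W^2\le\lambda\omega\le\lambda^2$, which gives the first bound in (2).

**Mean.** Condition on such an anchor. The second batch is fresh and $\operatorname{avg}_{\mathcal H}\mathbb Eu_i=g$, so

$$\operatorname{avg}_{\mathcal H}\mathbb E\|u_i-c\|^2\le V^2+144V^2=W^2 .$$

Since $\|u_i-y_i\|=(\|u_i-c\|-\lambda)_+\le\|u_i-c\|^2/(4\lambda)$, we have

$$\operatorname{avg}_{\mathcal H}\|\mathbb Ey_i-\mathbb Eu_i\|\le W^2/(4\lambda). \tag{9}$$

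Apply (8) to $y_i-\mathbb Ey_i$ with $b=2\lambda$, $\mathsf v=|\mathcal H|W^2$, and $\gamma=1$. Except with probability $2e^{-\ell}$,

$$\Big\|\sum_{\mathcal H}(y_i-\mathbb Ey_i)\Big\|\le\frac{|\mathcal H|W^2}{2\lambda}+2\lambda\ell .$$

Divide by $|\mathcal H|\ge2N/3$ and add (9) to obtain the second bound.

**Second moment.** The variables $Z_i=\|y_i-c\|^2/\lambda^2$ are independent and lie in $[0,1]$. Therefore $\mathbb E\exp(\sum_{\mathcal H}Z_i)\le\exp(2|\mathcal H|W^2/\lambda^2)$. Except with probability $e^{-\ell}$,

$$\operatorname{avg}_{\mathcal H}\|y_i-c\|^2\le2W^2+\lambda^2\ell/|\mathcal H|\le2\lambda\omega .$$

Together with $\|c-g\|^2\le\lambda\omega$, this gives the third bound. A union bound over tasks completes the proof. ∎

### B.2 Proof of Theorem 3.5

**Cost.** Level 0 costs $2B$ rounds. For $j<J$, level $j+1$ costs $2^{j+2}B$ rounds and is collected with probability $2^{-j}$. The expected total is $2B+4JB$.

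**Parameters.** By (1), (3), and the choice of $B$,

$$\sum_{j=0}^J\omega_j\le\frac{145(J+1)\beta\sigma^2}{2^JB\rho}+\frac{290\beta\zeta^2}{\rho}+\frac{6\cdot2^J\rho\ell}{q}\le\rho .$$

Thus $\omega_j\le\lambda_j$ for $j\le J$, and $\sum_{j=0}^J\theta_j\le15\rho$. Also $N\ge3q\ge54\ell$, so Lemma 3.4 applies to each collected level.

**The complete ladder.** Fix the attack strategy. At step $t$, generate all levels as they would occur if every coin showed heads. Reports cannot depend on future coins. The actual step is therefore an initial segment of this ladder, cut at a depth $j_t$ that is independent of it.

Let $\mathcal G_t$ contain the past and the complete ladder of step $t$. Then

$$\Pr(j_t=j\mid\mathcal G_t)\ge2^{-j-1}\quad(0\le j\le J),\qquad \Pr(j_t=J\mid\mathcal G_t)=2^{-J}.$$

Call the step *good* if levels $0,\dots,J$ of its complete ladder are good. All steps are good with probability at least $1-\delta$.

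On a good step, the check has error at most $\omega_J+2\beta\lambda_J\le3\rho$. Since $3\rho\le\lambda_J$, the bounds (2) also hold at level $J+1$, with $\lambda_{J+1}=\lambda_J/2$ and $\omega_{J+1}=3\rho$.

Telescoping gives $\widehat G^t-\check G^t=\sum_{j=0}^J\sum_iw_i(Y_i^j-Y_i^{j+1})$. Hence $e_t\le3\rho+\sum_j\Gamma_j$, and

$$(e_t-18\rho)_+\le\sum_{j=0}^J(\Gamma_j-\theta_j)_+ . \tag{10}$$

**Potential.** Define

$$\Phi(w)=-\operatorname{avg}_{i\in\mathcal H}\log(|\mathcal H|w_i).$$

By Jensen's inequality, $\Phi\ge0$. Its initial value is $\Phi_0=\log(N/|\mathcal H|)\le3|\mathcal B|/(2N)$.

Consider a good step with depth $j$ and $\Gamma_j>\theta_j$. For the selected task, put $D_i=y_{s,i}^j-y_{s,i}^{j+1}$. By (2), $\|D_i\|\le3\lambda_j$ for every client, so $|a_i|\le1/2$ and (4) is executed. Again by (2),

$$\|\operatorname{avg}_{\mathcal H}D_i\|\le\omega_j+\omega_{j+1},\qquad \operatorname{avg}_{\mathcal H}\|D_i\|^2\le12\lambda_j(\omega_j+\omega_{j+1}).$$

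Moreover $\bar a:=\sum_iw_ia_i=\Gamma_j/(6\lambda_j)$. For $|a|\le1/2$ we have $-a-a^2\le\log(1-a)\le-a$. The potential therefore decreases by

$$\operatorname{avg}_{\mathcal H}\log(1-a_i)-\log(1-\bar a)\ \ge\ \bar a-\operatorname{avg}_{\mathcal H}(a_i+a_i^2)\ \ge\ \frac{\Gamma_j-\theta_j}{6\lambda_j}.$$

**Summation.** Let $X_t=(\Gamma_{j_t}-\theta_{j_t})_+/(6\lambda_{j_t})$ if steps $0,\dots,t$ are good, and $X_t=0$ otherwise. We have shown that $\sum_tX_t\le\Phi_0$ on every path.

Put $\bar X_t=\mathbb E[X_t\mid\mathcal G_t]$. If steps $0,\dots,t$ are good, then (10) and $2^j\lambda_j=\lambda_0$ give

$$\bar X_t\ge\sum_{j=0}^J2^{-j-1}\frac{(\Gamma_j-\theta_j)_+}{6\lambda_j}\ge\frac{(e_t-18\rho)_+}{12\lambda_0}. \tag{11}$$

If $\Phi_0=0$, every $\bar X_t$ vanishes. Otherwise $X_t/\Phi_0\in[0,1]$, and $e^{-z}\le1-z/2$ on this interval. Hence $\mathbb E[e^{-X_t/\Phi_0}\mid\mathcal G_t]\le e^{-\bar X_t/(2\Phi_0)}$. Iterating gives

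$$\mathbb E\exp\Big(\sum_t\frac{\bar X_t/2-X_t}{\Phi_0}\Big)\le1,\qquad\text{so}\qquad \mathbb E\exp\Big(\sum_t\frac{\bar X_t}{2\Phi_0}\Big)\le e .$$

With probability at least $1-\delta$, therefore, $\sum_t\bar X_t\le2\Phi_0\log(e/\delta)$. If all steps are also good, (11) yields

$$\sum_t(e_t-18\rho)_+\le24\lambda_0\Phi_0\log(e/\delta)\le36\cdot2^J\rho\,\frac{|\mathcal B|}q\log(e/\delta).$$

For $J\ge1$ this implies (5). For $J=0$, uniform weights give $\Gamma_0=0$, so the weights never change. Then $\widehat G^t=\check G^t$, and the left side of (5) is zero. ∎

### B.3 Proof of Proposition 3.6

Write $\xi_t=(e_t-r)_+$, and work on the event in property 2.

**Safety.** Every column $\hat g_s$ of $\widehat G^t$ satisfies $\langle\hat g_s,d^t\rangle\ge\|d^t\|^2$. At an update, smoothness gives, for every task,

$$f_s(x^{t+1})-f_s(x^t)\le-\frac rL(\|d^t\|-e_t)+\frac{r^2}{2L}\le\frac rL(\xi_t-r). \tag{12}$$

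An unsafe update thus has $\xi_t>r$. Since $\sum_t\xi_t\le k'r$, summing (12) proves all three safety statements. It also shows that there are at most $L\Delta/r^2+k$ updates.

**Termination.** If the method stops, then $\Psi\le6r+r$. A pause with $\Psi(x^t)>5r$ has $e_t>2r$, so there are at most $k$ such pauses.

Call a step *ripe* if it is good and $\Psi(x^t)\le5r$. By (7), a run that does not stop contains at least $2^J\log(1/\delta)$ ripe steps. At a ripe step any delivered check has $\psi\le6r$, so the run stops with conditional probability $2^{-J}$. The unconditional probability of surviving that many ripe steps is at most $\delta$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Set $r=\varepsilon/7$ and $\rho=r/18$, and take $T$ from (7). Let $J\ge0$ be the largest integer with

$$2^J\le q,\qquad 4(2^J-1)\log(e/\delta)\le k .$$

Then $2^J\le k+1$. Maximality gives $q/2^J\le2+8q\log(e/\delta)/(k+1)$. The first condition in (3) follows from $\varepsilon\ge C\sqrt\beta\zeta$.

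To meet the second condition, let $m=\lceil18\cdot2^J\ell/q\rceil\le19\ell$. Group the rounds into blocks of $m$, and treat a client's $m$ reports in a block as coming from $m$ virtual clients. This multiplies $N$, $q$, and $|\mathcal B|$ by $m$. It preserves $\beta$, the honest objectives, and the assumptions, and it costs a factor $m$ in rounds.

By Theorem 3.5 and its proof, Proposition 3.6 applies with $k'=k|\mathcal B|/q$. This gives the three guarantees.

The expected number of rounds is at most $4T(J+1)mB$, where

$$mB\le19\ell+C(J+1)\frac{\sigma^2}{N\varepsilon^2}\Big(\frac q{2^J}+18\ell\Big).$$

Finally, $T\le CT_0\log(e/\delta)$ and $J\le\log_2q$. Each step needs only distance computations, weighted sums, and minimum-norm quadratic programs. ∎

### C.2 Proof of Theorem 4.2

The construction extends the rare-event two-point argument of robust statistics to a sign change at an unknown location.

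**Instances.** Let $x^0=0$, $h=4\varepsilon/L$, and $a_\star=\Delta/(4\varepsilon)\ge h$. For $a\in[0,a_\star]$, define

$$\varphi_a(x)=\min\{1,\,[1-(x-a)/h]_+\},\qquad F_a'(x)=2\varepsilon-4\varepsilon\varphi_a(x).$$

Each $F_a$ is convex and $L$-smooth, with initial gap at most $2\varepsilon(a+h)\le\Delta$. Its $\varepsilon$-stationary points lie in $(a,a+h)$.

Every task of every honest client is $F_a$. With $p=16\varepsilon^2/\sigma^2\le1$, an honest client reports, for all tasks,

$$2\varepsilon-\frac{4\varepsilon}pZ,\qquad Z\sim\mathrm{Bernoulli}(p\varphi_a(x)).$$

This report is unbiased and has variance at most $\sigma^2$. Let $\mathbb P_\star$ be the law of the attack-free run on $F_{a_\star}$, and let $R$ be its number of rounds. With $\mathbb P_\star$-probability at least $9/10$, the output exceeds $a_\star$.

**Masking.** Fix $a$ and put $n=\lfloor\beta/(20p)\rfloor$. Call a broadcast or output point *exposed* if it exceeds $a$. The *masked prefix* is the sequence of points up to and including the $(n+1)$-th exposed one, or the whole sequence if there are fewer.

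We claim that every event $\mathcal E$ that is determined by the masked prefix and implies failure on $F_a$ satisfies

$$\mathbb P_\star(\mathcal E)\le3/20. \tag{13}$$

Before the run, draw independent uniform variables $U_{i,j}\in[0,1]$ for $i\le N$ and $j\le n$. Let $\mathcal B$ be the set of clients with some $U_{i,j}\le p$. Then $\mathbb E|\mathcal B|\le Nnp\le q/20$, so $|\mathcal B|\le q$ with probability at least $19/20$.

Run the algorithm on $F_a$, with one change. In the $j$-th exposed round, for $j\le n$, client $i$ replaces its bit $Z$ by $\max\{Z,\mathbf 1[U_{i,j}\le p']\}$, where

$$p'=\frac{p(\varphi_{a_\star}(x)-\varphi_a(x))}{1-p\varphi_a(x)}\in[0,p].$$

Clients outside $\mathcal B$ never change a report. Given $U$ with $|\mathcal B|\le q$, this is a valid attack. Averaged over $U$, the algorithm therefore fails on $F_a$ with probability at most $1/10+1/20$.

The variables $U_{\cdot,j}$ do not affect the transcript before the $j$-th exposed round. Given that transcript, the bits in this round are independent with parameter

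$$p\varphi_a+(1-p\varphi_a)p'=p\varphi_{a_\star}.$$

In unexposed rounds, $\varphi_a=\varphi_{a_\star}=1$. The masked prefix thus has the same law as under $\mathbb P_\star$, which proves (13).

**One test is needed.** Take $a=0$, and let $\mathcal E$ be the event that $R\le n$ and the output exceeds $a_\star$. This implies failure on $F_0$. By (13), $\mathbb P_\star(R>n)\ge3/4$, so

$$\mathbb E_\star R\ge\tfrac34(n+1),\qquad n+1>\frac{\beta\sigma^2}{320\varepsilon^2}. \tag{14}$$

**The test must be repeated.** Put $D=2h+\tau/\varepsilon$. If $D>a_\star/2$, then $\Delta/(\tau+\varepsilon^2/L)\le64$ and (14) suffices. Assume $D\le a_\star/2$.

Consider a run whose output exceeds $a_\star$. Let $0=b_0<b_1<\cdots$ be the successive running maxima of its points. Call $a\in[0,a_\star/2]$ *early* if it lies in the first third of some interval $[b_i,b_{i+1})$. Early points make up at least a third of $[0,a_\star/2]$.

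Let $a$ be early, and let $x$ be the first point of the run above $a+D$. This point is a running maximum, so $x\ge b_{i+1}$ and it occurs after $b_i$. Also $a-b_i\le(b_{i+1}-a)/2\le(x-a)/2$. Hence

$$F_a(x)-F_a(b_i)=2\varepsilon\big[(x-a-h)-(a-b_i)\big]>2\varepsilon(D/2-h)=\tau .$$

Let $n_a$ count the rounds spent in $(a,a+D]$. All exposed points before $x$ lie in this interval. If $a$ is early and $n_a\le n$, the masked prefix therefore already shows a rise of $F_a$ by more than $\tau$.

Each round contributes to $n_a$ for a set of $a$ of length at most $D$, so $\int n_a\,da\le RD$. Average (13) over $a$ uniform in $[0,a_\star/2]$ and apply Markov's inequality:

$$\frac3{20}\ge\frac9{10}\cdot\frac13-\frac{2D\,\mathbb E_\star R}{a_\star(n+1)} .$$

It follows that

$$\mathbb E_\star R\ge\frac3{40}\,(n+1)\,\frac{\Delta}{4(\tau+8\varepsilon^2/L)} .$$

Combining this with (14) proves the theorem. ∎

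### C.3 Proof of Theorem 4.3

**Lower bound.** We use two published results, for $T_0\ge C$. For every randomized first-order algorithm there is an $L$-smooth function with gap at most $\Delta$ on which, with probability at least $1/2$, all of the following queries have gradient norm above $\varepsilon$:

- the first $cT_0$ queries to an exact oracle (Carmon et al., 2020, Theorem 2);
- the first $cT_0\sigma^2/\varepsilon^2$ queries to a suitable unbiased oracle of variance at most $\sigma^2$ (Arjevani et al., 2023, Theorem 3 and its proof).

Take identical tasks and no attackers. One round is simulated by one exact query or by $N$ stochastic queries. Hence $R^\star\ge cT_0(1+\sigma^2/(N\varepsilon^2))$.

For $\sigma\ge4\varepsilon$, Theorem 4.2 adds the term $c\beta\sigma^2T_0/((k+1)\varepsilon^2)$. For $\sigma<4\varepsilon$, that term is $O(T_0)$.

**Upper bound.** Apply Theorem 4.1 with $\delta=1/60$, and stop after 20 times its bound on the expected number of rounds. The failure probability is at most $1/20+1/20$.

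It remains to remove the logarithms when $q\ge C(k+1)\log(ST_0)$. We use the following variant of weighted majority (Littlestone & Warmuth, 1994), which needs no feedback.

**Lemma C.1 (Prediction from a symmetric array).** *Let $\mathcal A$ be a finite set. Let $\phi\ge0$ be convex, even, and coercive on a finite-dimensional space. At step $t$, an array of points $M^t_{AA'}=M^t_{A'A}$, indexed by $\mathcal A\times\mathcal A$, is revealed. There is an online rule with outputs $\widehat G^t$, and distributions $\pi^t$ on $\mathcal A$ fixed before step $t$, such that for all $A\in\mathcal A$ and all sequences $(G^t)$,*

$$\sum_t\phi\Big(\frac{\widehat G^t-G^t}4\Big)\le\frac12\log|\mathcal A|+\sum_t\chi_A^t,\qquad \chi_A^t:=\log\sum_{A'}\pi^t_{A'}e^{\phi(M^t_{AA'}-G^t)} .$$

*Proof.* Start with $\pi^0$ uniform, and omit $t$ within a step. Let $P_A$ minimize $\log\sum_{A'}\pi_{A'}e^{\phi(M_{AA'}-P)}$ over $P$, and let $\kappa_A$ be the minimum. Then $\kappa_A\le\chi_A$.

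Convexity and evenness give

$$e^{\phi((P_A-P_{A'})/2)}\le\tfrac12e^{\phi(M_{AA'}-P_A)}+\tfrac12e^{\phi(M_{AA'}-P_{A'})} .$$

Multiply by $\pi_A\pi_{A'}e^{-\kappa_A-\kappa_{A'}}$ and sum over both indices. By symmetry of the array,

$$\sum_{A'}\pi_{A'}e^{-\kappa_{A'}}Z_{A'}\le\sum_{A'}\pi_{A'}e^{-\kappa_{A'}},\qquad Z_{A'}:=\sum_A\pi_Ae^{\phi((P_A-P_{A'})/2)-\kappa_A}.$$

So some $A'$ has $Z_{A'}\le1$. Output $\widehat G=P_{A'}$ and update

$$\pi_A\leftarrow\pi_A\,e^{\phi((P_A-\widehat G)/2)-\kappa_A}/Z_{A'} .$$

Weights never exceed 1, so for every $A$,

$$\sum_t\phi((P^t_A-\widehat G^t)/2)\le\log|\mathcal A|+\sum_t\chi_A^t .$$

Convexity and Jensen's inequality also give $\phi((P_A-G)/2)\le(\kappa_A+\chi_A)/2\le\chi_A$. Finally,

$$\phi((\widehat G-G)/4)\le\tfrac12\phi((\widehat G-P_A)/2)+\tfrac12\phi((P_A-G)/2).$$

Summing over $t$ proves the lemma. ∎

**The estimator.** Keep $\delta=1/60$, so that $T=O(T_0)$. If $k<2$, the method of Appendix C.1 has $J=0$ and $m=1$, and it already has no logarithmic loss.

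Otherwise let $J$ be maximal with $2^{J+1}\le k$. Put $r=\varepsilon/7$, $\rho=r/32$, and

$$B=1+\lfloor435\beta\sigma^2/(2^J\rho^2)\rfloor,\qquad \lambda=2^J\rho/\beta,\qquad \nu=\log(1/\beta)\ge1 .$$

Take $\ell$ as in Section 3.2. Then $\ell=O(\log(ST_0))$, and (3) holds by our hypotheses.

At each step, run $\mathrm{Level}(x^t,B,\lambda)$. Apply Lemma C.1 with

$$\mathcal A=\{A\subseteq[N]:|A|=N-q\},\qquad M_{AA'}=\operatorname*{avg}_{i\in A\cap A'}Y_i,\qquad \phi(E)=\frac{N\nu}{6\lambda}(\|E\|_\infty-8\rho)_+ .$$

Then, with probability $2^{-J}$, run $\mathrm{Level}(x^t,2^JB,\rho/\beta)$ and deliver its plain average as the check. The expected cost is $4B$ rounds per step.

Both levels have $\omega\le\rho$. As in Appendix B.2, generate the second level whether or not it is requested, and call the step good if both levels are good. All steps are good with probability at least $1-\delta$, and on good steps the check has error at most $3\rho\le r$. Below, $\omega$ and $W$ refer to the first level.

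**Its budget.** Fix $A^\star\in\mathcal A$ with $A^\star\subseteq\mathcal H$. For $A'\in\mathcal A$, put $I=A^\star\cap A'$. Then $|I|\ge N/3$ and $|\mathcal H\setminus I|\le2q$. Define

$$\Sigma_{s,A'}=\sum_{i\in\mathcal H\setminus I}(y_{s,i}-\mathbb Ey_{s,i}),$$

where expectations are conditional on the past and the anchors.

Write the sum of $y_{s,i}-g_s$ over $I$ as the sum over $\mathcal H$ minus the sum over $\mathcal H\setminus I$. On a good step, (2), (9), and Cauchy–Schwarz with Assumption 3.2 give

$$\Big\|\operatorname*{avg}_{i\in I}y_{s,i}-g_s\Big\|\le\frac3N\Big(N\omega+\frac{N\omega}4+\sqrt{2\beta}\,N\zeta+\|\Sigma_{s,A'}\|\Big)\le8\rho+\frac3N\big(\|\Sigma_{s,A'}\|-N\omega\big)_+ .$$

On a good step, therefore,

$$\chi^t_{A^\star}\le\Xi_t:=\log\sum_{A'}\pi^t_{A'}\exp\Big(\max_s\frac\nu{2\lambda}\big(\|\Sigma_{s,A'}\|-N\omega\big)_+\Big).$$

Projection is 1-Lipschitz, so for any anchor each honest $y_{s,i}$ has variance at most $\sigma^2/B\le W^2$. Apply (8) with $b=2\lambda$, $\mathsf v=2qW^2$, and $\gamma=\nu$. Since $e^\nu=1/\beta$ and $\nu\ge1$,

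$$\mathbb E\exp\Big(\frac\nu{2\lambda}\big(\|\Sigma_{s,A'}\|-N\omega\big)\Big)\le2\exp\Big(\frac{NW^2}{2\lambda^2}-\frac{\nu N\omega}{2\lambda}\Big)\le2e^{-\ell}.$$

Because $\pi^t$ is fixed before the step, $\mathbb E[e^{\Xi_t}\mid\text{past}]\le1+2Se^{-\ell}\le1+1/T$. By Markov's inequality, $\sum_t\Xi_t\le\log(e/\delta)\le q$ with probability at least $1-\delta$.

Also $\log|\mathcal A|\le q\log(e/\beta)\le2q\nu$. Lemma C.1 now gives, with probability at least $1-2\delta$,

$$\frac{N\nu}{24\lambda}\sum_t(e_t-32\rho)_+\le q\nu+q\le2q\nu .$$

Hence $\sum_t(e_t-r)_+\le48\beta\lambda=\tfrac32\,2^Jr\le kr$, and Proposition 3.6 applies with $k'=k$. The expected number of rounds is at most

$$4TB=O\left(T_0\left[1+\frac{\beta\sigma^2}{(k+1)\varepsilon^2}\right]\right).$$

Truncating the run as before completes the proof. ∎
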